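\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\ovec}{\mathbf{o}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximability of Gini impurity minimization via connections with maximum coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Decision tree learners commonly judge a split by its weighted Gini impurity. Laber and Murtinho showed that minimizing this quantity over partitions into $k$ groups is NP-Complete, and the best known polynomial time approximation ratio is $3$. In this note we relate the problem to maximum coverage and improve both results. We show that the minimum weighted Gini is NP-hard to approximate within any factor below $65/64$, and within $1.018$ if one uses the hardness of Unique Games. We also give a deterministic polynomial time algorithm with ratio $8-3\sqrt5+\epsilon\approx 1.292$ for arbitrary numbers of groups and classes.
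\end{abstract}

\pagebreak
\setcounter{page}{1}

\section{Introduction}

A decision tree, used alone or inside a random forest, is grown by repeatedly splitting the training examples according to the values of an attribute. A split is good when the examples sent to each branch mostly share a class, and an impurity measure says how far a branch is from this ideal. If a branch holds $u_i$ examples of class $i$, for $i=1,\ldots,d$, then CART \cite{BFOS} charges it the weighted \emph{Gini} impurity
$$Gini(\uvec)=\|\uvec\|_1\sum_{i=1}^d \frac{u_i}{\|\uvec\|_1}\left(1-\frac{u_i}{\|\uvec\|_1}\right)=\|\uvec\|_1-\frac{\|\uvec\|_2^2}{\|\uvec\|_1}.$$

When a nominal attribute has more values than there are branches, its values must be grouped, and one looks for the grouping with the smallest total charge. Laber and Murtinho \cite{LM} proved that this problem is NP-Complete. Their theorem gives hardness of approximation only for a shifted objective, and for the impurity itself the best achievable ratio was left anywhere between $1$ and $3$.

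We narrow this range from both sides by relating the problem to maximum coverage. No ratio below $65/64$ is achievable unless P$=$NP (Theorem \ref{thm:hard}), and every ratio above $8-3\sqrt5<1.292$ is achievable (Theorem \ref{thm:alg}).

\section{Connections between Gini minimization and maximum coverage}

An instance of the Partition with Minimum Weighted Gini Problem ({\em PMWGP}) consists of an integer $k\ge1$ and a collection $V$ of $n$ nonzero vectors in $\mathbb{Z}_{\ge0}^d$, written in binary. Both $k$ and $d$ are part of the input, and the $d$ coordinates are called classes. For $X\subseteq V$ we write $Gini(X)=Gini(\sum_{\vvec\in X}\vvec)$. We seek a partition ${\cal P}$ of $V$ into at most $k$ groups that minimizes
\begin{equation}\label{eq:goal1}
Gini({\cal P})=\sum_{X\in{\cal P}}Gini(X).
\end{equation}
The minimum is denoted by $\OPT$. Splitting a group never increases (\ref{eq:goal1}), so asking for exactly $k\le n$ groups makes no difference. The shifted objective mentioned above is
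\begin{equation}\label{eq:goal2}
Gini({\cal P})-\sum_{\vvec\in V}Gini(\vvec).
\end{equation}
A hardness factor for goal (\ref{eq:goal1}) carries over to goal (\ref{eq:goal2}), but not conversely. The main theorem of \cite{LM} states that {\em PMWGP} is NP-Complete for goal (\ref{eq:goal1}) and APX-Hard for goal (\ref{eq:goal2}).

On the algorithmic side, constant ratios for $k=2$ were obtained in \cite{LMP}, and \cite{LM} gives a PTAS for fixed $k$. For arbitrary $k$, Cicalese and Laber \cite{CL} achieve ratio $3$ for goal (\ref{eq:goal1}), and ratio $2$ when $k\ge d$. Nguyen, Le and Nguyen \cite{NLN} also reach ratio $2$ for $k<d$, but they enumerate $\binom dk$ sets of classes. A black box reduction to $k$-means does not improve on these bounds, since the best ratio we know of for Euclidean $k$-means is $3+\ln2+\epsilon$ \cite{Anand}.

We establish two connections with coverage problems:

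\begin{itemize}
\item[C1] A gap for covering the edges of a uniform hypergraph with a given number of vertices yields a gap for goal (\ref{eq:goal1}).
\item[C2] Goal (\ref{eq:goal1}) can be approximated by rounding a linear program of coverage type, in which every center is labelled with a class and its value to each vector is suitably discounted.
\end{itemize}

The connection C1 is made precise by the following lemma.

\begin{lemma}\label{lem:transfer}
Fix an integer $t\ge2$ and $\delta>0$. Given a $t$-uniform hypergraph $(U,E)$ and a positive integer $q\le|U|$, one can construct in deterministic polynomial time an instance of {\em PMWGP} with $n$ vectors, each having $t$ ones and zeros elsewhere, such that:
\begin{itemize}
\item[(a)] if some $q$ vertices meet every edge, then $\OPT\le(t-1/t)n$;
\item[(b)] if any $q$ vertices meet at most $\sigma|E|$ edges, then $\OPT\ge(t-\sigma/t-2\delta)n$.
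\end{itemize}
\end{lemma}

\begin{proof}
Let $B=\lceil qt/\delta^3\rceil$ and $k=qB$. The classes are the pairs in $U\times[B]$. For every edge $\{u_1,\ldots,u_t\}$ and every $(b_1,\ldots,b_t)\in[B]^t$, we include the indicator vector of $\{(u_1,b_1),\ldots,(u_t,b_t)\}$. Thus $n=|E|B^t$. A class \emph{hits} a vector if the vector has a one in that coordinate. If class $j$ hits $D_j$ vectors of a group $X$, then
$$Gini(X)=t|X|-\frac{\sum_jD_j^2}{t|X|}.$$

For (a), the $k$ classes that come from the $q$ vertices hit all the vectors. Assign each vector to one of these classes that hits it. Every resulting group has $D_j=|X|$ for some $j$, so $Gini(X)\le(t-1/t)|X|$.

For (b), we first show that any $k$ classes hit at most $\sigma n$ vectors. Suppose they include a fraction $y_u$ of the $B$ copies of each vertex $u$, so that $\sum_uy_u=q$. The number of vectors they hit is
$$B^t\sum_{F\in E}\Big(1-\prod_{u\in F}(1-y_u)\Big).$$
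This expression is convex along any line on which two of the $y_u$ vary with a constant sum. Hence we can move to a $0/1$ vector $y$ with $q$ ones without decreasing it, and there it is at most $\sigma n$.

Now fix a group $X$ and let $\Delta_X=\max_jD_j$. At most $t/\delta$ classes have $D_j>\delta|X|$, and any two classes hit at most $|E|B^{t-2}$ vectors in common. By inclusion-exclusion, the sum of $D_j$ over these classes is at most $|X|+L$, where $L=(t/\delta)^2|E|B^{t-2}$. Therefore $\sum_jD_j^2\le\Delta_X(|X|+L)+\delta t|X|^2$, and
$$Gini(X)\ge t|X|-\frac{\Delta_X}{t}-\frac Lt-\delta|X|.$$
Add this inequality over the groups of a partition. The previous paragraph gives $\sum_X\Delta_X\le\sigma n$, and the choice of $B$ gives $kL/t\le\delta n$.
\end{proof}

The encoding of edges by indicator vectors comes from the $k$-means reductions of \cite{ACKS,CK,CKL}, the first of which is the one used in \cite{LM}. The convexity step is the pipage rounding of \cite{AS}. Lemma \ref{lem:transfer} adds the accounting for goal (\ref{eq:goal1}) and a deterministic blow-up, which removes any need for the hypergraph to be dense.

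We apply the lemma to two known results. Both concern the problem of distinguishing the hypothesis of (a) from that of (b).
\begin{itemize}
\item For $t=3$ and every constant $\sigma>7/8$, this problem is NP-hard. This is due to Cohen-Addad, Karthik and Lee \cite[Theorem 4.1]{CKL}.
\item For $t=2$ and $\sigma=0.944$, it is NP-hard assuming the Unique Games Conjecture. This follows from Austrin, Khot and Safra \cite{AKS}, as explained in \cite[Appendix A]{Man}. A proof of the conjecture appears in the recent preprint \cite{UGC}.
\end{itemize}

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$, it is NP-hard to approximate {\em PMWGP} within $65/64-\epsilon$ for goal (\ref{eq:goal1}), and within $17/16-\epsilon$ for goal (\ref{eq:goal2}), even on $0/1$ vectors with three ones. Given the Unique Games Conjecture, goal (\ref{eq:goal1}) is NP-hard to approximate within $1.018$, even on $0/1$ vectors with two ones.
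\end{theorem}

\begin{proof}
As $\delta\to0$, the gap in Lemma \ref{lem:transfer} tends to $(t^2-\sigma)/(t^2-1)$. This equals $65/64$ at $(t,\sigma)=(3,7/8)$ and exceeds $1.018$ at $(2,0.944)$. For goal (\ref{eq:goal2}) we subtract $\sum_\vvec Gini(\vvec)=(t-1)n$ from both bounds. The gap then tends to $(t-\sigma)/(t-1)$, which equals $17/16$ at $(3,7/8)$.
\end{proof}

The factor for goal (\ref{eq:goal2}) corresponds to the $1.06$ that \cite{CKL} obtains for $k$-means under randomized reductions. We know of no earlier explicit factor for goal (\ref{eq:goal1}).

\paragraph{Discounted gains.}
We now turn to C2. For $\vvec\in V$ let $w_\vvec=\|\vvec\|_1$ and $\pvec_\vvec=\vvec/w_\vvec$. The \emph{gain} of a probability vector $\pvec$ from a center $\cvec$ is
$$g(\pvec,\cvec)=2\langle\pvec,\cvec\rangle-\|\cvec\|_2^2=\|\pvec\|_2^2-\|\pvec-\cvec\|_2^2.$$
A group $X$ has weight $W=\sum_{\vvec\in X}w_\vvec$ and centroid $\ovec=\sum_{\vvec\in X}\vvec/W$. Its \emph{majority class} is the index of a largest component of $\ovec$. Since $Gini(X)=W(1-\|\ovec\|_2^2)$, we have
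\begin{equation}\label{eq:center}
\sum_{\vvec\in X}w_\vvec\big(1-g(\pvec_\vvec,\cvec)\big)=Gini(X)+W\|\ovec-\cvec\|_2^2 .
\end{equation}
This is the known link with $k$-means \cite{Chou,LM}. With $\cvec=\ovec$ it gives $\sum_\vvec Gini(\vvec)\le\OPT$. It also shows that assigning every vector to its best center in a set $S$ produces a partition with impurity at most
$$Cost(S)=\sum_{\vvec\in V}w_\vvec\Big(1-\max_{\cvec\in S}g(\pvec_\vvec,\cvec)\Big).$$
We write $g^+(\pvec,\cvec)=\max\{0,g(\pvec,\cvec)\}$ and $g^+(\pvec,S)=\max_{\cvec\in S\cup\{\mathbf 0\}}g(\pvec,\cvec)$, and $\evec_i$ denotes the $i$th unit vector.

Maximizing the total gain is a coverage problem. The usual guarantee of $1-1/e$ is not enough here, because $\OPT$ can be far smaller than the total weight. We therefore label each center with a class and choose the centers with the same label jointly. A center with label $i$ credits $\pvec$ with only a fraction $\psi(p_i)$ of its gain, where
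$$\psi(x)=\frac{3x}{1+2x},\qquad\lambda(x)=1-\psi(x)=\frac{1-x}{1+2x}.$$
The next two lemmas show that this discount costs a factor of at most
$$\rho=8-3\sqrt5=1.2917\ldots$$
and that it pays for the loss caused by independent choices for different labels.

\begin{lemma}\label{lem:group}
Let $X$ be a group with majority class $i$. There is a vector $\cvec\ge\mathbf 0$ with $\|\cvec\|_1\le1$ such that
$$\sum_{\vvec\in X}w_\vvec\big(1-\psi(p_{\vvec,i})\,g(\pvec_\vvec,\cvec)\big)\le\rho\, Gini(X).$$
\end{lemma}

\begin{proof}
Assume that $i=1$, and let $\E$ denote the average over $X$ with weights $w_\vvec$, so that $\ovec=\E[\pvec]$. Put
$$a=o_1,\qquad b=1-a,\qquad\mu=\min\{a,b\},\qquad Q=\sum_{j>1}o_j^2,\qquad\theta=\rho-1.$$
We have $o_j\le\mu$ for $j>1$, and so $Q\le\mu b$. The claim is equivalent to
\begin{equation}\label{eq:target}
\E[\psi(p_1)g(\pvec,\cvec)]\ge\rho(a^2+Q)-\theta.
\end{equation}
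If $a\le2/9$, the right side is at most $\rho a-\theta<0$, and $\cvec=\mathbf 0$ works. Otherwise take $\cvec=y\ovec+(1-y)\evec_1$, where $y=7/10$ if $a<0.41$ and $y=3-\sqrt5$ if $a\ge0.41$. In both cases $2y-ay^2<1.2912<\rho$. Note that $c_1=1-yb$.

Let $\uvec=\E[\psi(p_1)\pvec]$ and $s=\sum_{j>1}u_j$. Averaging the identity $\psi(p_1)(3p_1+(1-p_1))=3p_1$ gives $3u_1+s=3a$. Hence
$$u_1=a-s/3,\qquad\|\uvec\|_1=a+2s/3.$$
The concavity of $\psi$ gives $\|\uvec\|_1\le\psi(a)$, which means that $s\le b\psi(a)$. Since $u_j\le o_j\le\mu$ for $j>1$, we also have $\sum_{j>1}o_ju_j\ge Q-\mu(b-s)$. The left side of (\ref{eq:target}) equals $2\langle\uvec,\cvec\rangle-\|\uvec\|_1\|\cvec\|_2^2$, so it suffices to prove
$$2c_1(a-s/3)+2y(Q-\mu b+\mu s)-(a+2s/3)(c_1^2+y^2Q)-\rho(a^2+Q)+\theta\ge0.$$
The coefficient of $Q$ is at most $2y-ay^2-\rho<0$, so we may set $Q=\mu b$. The expression is affine in $s$, so we only need to check $s=0$ and $s=b\psi(a)$. With $\gamma=a^2+\mu b$ and $\nu=b^2+\mu b$, these two conditions read
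\begin{equation}\label{eq:two}
a(1-y^2\nu)\ge\rho\gamma-\theta,\qquad\psi(a)\big(\gamma-(1-y)^2\nu\big)\ge\rho\gamma-\theta.
\end{equation}
For $y=3-\sqrt5$ we will use the identities $y^2=2\theta$ and $1+3(1-y)^2=4\theta$.

If $a\le1/2$, then $\gamma=a$, $\nu=b$ and $\rho\gamma-\theta=a-\theta b$. So (\ref{eq:two}) becomes
$$ay^2\le\theta,\qquad\frac{a}{1+2a}\big(1+3(1-y)^2\big)\le\theta.$$
For $y=3-\sqrt5$ both follow from the identities. For $y=7/10$ and $a<0.41$, the left sides are below $0.201$ and $0.287$.

If $a>1/2$, then $\gamma=1-2ab$ and $\nu=2b^2$. The difference between the two sides of the first inequality in (\ref{eq:two}) is $b(2\rho a-1-4\theta ab)\ge b(\rho-1-\theta)=0$. For the second inequality the difference is
$$\frac{b}{1+2a}\Big(2\theta a(1+2a)-1+(4-8\theta)a(1-a)\Big).$$
The quadratic in parentheses has leading coefficient $12\theta-4<0$, vanishes at $a=1/2$, and equals $6\theta-1>0$ at $a=1$. It is therefore non-negative on $[1/2,1]$.
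\end{proof}

For independent events with probabilities $x_1,x_2,\ldots$, the probability of their union falls short of $\sum_sx_s$ by
$$\Lambda(x)=\sum_sx_s-1+\prod_s(1-x_s).$$
In the next lemma, $H$ stands for the classes that label too many centers for these to be chosen jointly.

\begin{lemma}\label{lem:loss}
Let $\pvec$ be a probability vector and $H$ a set of classes. Let $h=\max_{i\in H}p_i$, with $h=0$ if $H$ is empty, and let $\kappa=1-h^2/\|\pvec\|_2^2$. Consider finitely many numbers $x_s\ge0$ with $\sum_sx_s\le1$, each labelled with a class $i(s)$, such that no class outside $H$ is used twice. Then
$$\kappa\,\Lambda(x)\le\sum_s\lambda(p_{i(s)})\,x_s.$$
\end{lemma}

\begin{proof}
The function $\tau\mapsto\Lambda(\tau x)$ is convex on $[0,1]$ and vanishes at $0$. It is thus enough to treat $\sum_sx_s=1$, in which case $\Lambda=\prod_s(1-x_s)\le1/e$. Order the classes so that $p_1\ge p_2\ge p_3\ge\cdots$, adding classes of probability zero if needed. We use throughout that $\lambda$ is decreasing.

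\medskip\noindent\emph{Case 1: $1\in H$.}
Here $h=p_1$. If $h\le1/2$, then $\|\pvec\|_2^2\le h$ gives $\kappa\le1-h\le2\lambda(h)$. If $h\ge1/2$, then $\|\pvec\|_2^2\le h^2+(1-h)^2$ gives $\kappa\le2(1-h)^2\le2\lambda(h)$. Either way $\kappa\Lambda\le\lambda(p_1)$, which suffices.

\medskip\noindent\emph{Case 2: $1\notin H$ and $2\in H$.}
Here $h=p_2\le1/2$ and $p_1\le1-h$. From $\|\pvec\|_2^2\le h^2+(1-h)^2$ we get $\kappa\le1/K$, where $K=1+h^2/(1-h)^2$. Let $z$ be the sum of the $x_s$ with label other than $1$. The function $ze^{-z}$ is concave on $[0,1]$, so its tangent at any $t\in[0,1]$ gives
$$\Lambda\le ze^{-z}\le t^2e^{-t}(1-z)+(1-t+t^2)e^{-t}z.$$
It suffices to find $t$ such that
\begin{equation}\label{eq:case2}
t^2e^{-t}\le K\lambda(1-h)=\frac{Kh}{3-2h},\qquad(1-t+t^2)e^{-t}\le K\lambda(h)=\frac{1-2h+2h^2}{1+h-2h^2}.
\end{equation}
If $h\ge1/3$, take $t=0.52$. The left sides are below $0.161$ and $0.447$, while the right sides are at least $5/28$ and $(1/2)/(10/9)=0.45$.

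If $h<1/3$, take $t=3h/2<1/2$. We use $e^t\ge1+t+t^2/2$ and $K\ge1+4t^2/9$. The first inequality in (\ref{eq:case2}) follows from
$$2Ke^t-t(9-4t)\ge2-7t+\tfrac{53}{9}t^2+\tfrac89t^3\ge\tfrac1{12},$$
where the cubic decreases on $[0,1/2]$ and equals $1/12$ at $1/2$. The second follows from
$$(9-12t+8t^2)(1+t+t^2/2)-(1-t+t^2)(9+6t-8t^2)=t^2\big(\tfrac52+3(1-2t)^2\big)\ge0.$$

\medskip\noindent\emph{Case 3: $1,2\notin H$.}
Here we only use $\kappa\le1$. Let $m_1$ and $m_2$ be the numbers with labels $1$ and $2$ (zero if absent), and let $z=1-m_1-m_2$. By $e^{-z}\le1/(1+z)$ and the Cauchy-Schwarz inequality, for every real $t$,
$$\Lambda\le(1-m_1)(1-m_2)e^{-z}\le\frac{(1-m_1)(1-m_2)}{(1-m_1)+(1-m_2)}\le(1-t)^2(1-m_1)+t^2(1-m_2).$$
That is,
\begin{equation}\label{eq:case3}
\Lambda\le t^2m_1+(1-t)^2m_2+\big(t^2+(1-t)^2\big)z.
\end{equation}
Note that $p_2\le1-p_1$ and $p_3\le(1-p_1)/2$.

If $p_1\ge1/2$, take $t=\sqrt{\lambda(p_1)}\le1/2$, so that $p_1=(1-t^2)/(1+2t^2)$. The three coefficients in (\ref{eq:case3}) are then at most $\lambda(p_1)$, $\lambda(p_2)$ and $\lambda(p_3)$, because
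\begin{align*}
\lambda(1-p_1)-(1-t)^2&=\frac{2t(1-t)(1-2t)^2}{1+8t^2}\ge0,\\
\lambda\Big(\frac{1-p_1}{2}\Big)-t^2-(1-t)^2&=\frac{t(1-2t)(4-5t+10t^2)}{2(1+5t^2)}\ge0.
\end{align*}

If $p_1<1/2$, let $\alpha=\min\{\lambda(p_1),3/8\}\in[1/4,3/8]$. A convex combination of (\ref{eq:case3}) at $t=1/2$ and the bound $\Lambda\le3/8$ gives $\Lambda\le\alpha(m_1+m_2)+(3/4-\alpha)z$. We have $\alpha\le\lambda(p_1)\le\lambda(p_2)$. Finally $\lambda(p_3)\ge3/4-\alpha$, since $\lambda(p_3)\ge\lambda(1/3)>3/8$ and
\[\lambda(p_1)+\lambda\Big(\frac{1-p_1}{2}\Big)-\frac34=\frac{(1-2p_1)(4-7p_1)}{4(1+2p_1)(2-p_1)}\ge0.\qedhere\]
\end{proof}

\paragraph{Keeping within $k$ centers.}
Random choices may exceed the budget $k$. We show that an optimal solution is either close to a known one, and can be found by enumeration, or can spare enough centers to absorb the excess.

Fix $\epsilon\le1/20$ with $1/\epsilon$ an integer, and let $N=\epsilon^{-2}$. Let ${\cal C}$ be the set of vectors $\cvec\ge\mathbf 0$ with $\|\cvec\|_1\le1$ whose components are multiples of $1/N$. Then $|{\cal C}|\le(d+1)^N$. A set $O\subseteq[d]\times{\cal C}$ of labelled centers has discounted cost
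$$Disc(O)=\sum_{\vvec\in V}w_\vvec\Big(1-\max_{(i,\cvec)\in O}\psi(p_{\vvec,i})\,g^+(\pvec_\vvec,\cvec)\Big).$$
Let $f_i=\sum_\vvec v_i$ be the number of examples of class $i$. Let $R_j$ consist of the $j$ classes with the largest $f_i$, with ties broken in a fixed way, and put $S_j=\{\evec_i:i\in R_j\}$ and $O_j=\{(i,\evec_i):i\in R_j\}$.

\begin{lemma}\label{lem:structure}
There are integers $0\le j\le d$ and $0\le r\le n$ for which both of the following hold.
\begin{itemize}
\item[(a)] Some $S\subseteq{\cal C}$ has $1\le|S|\le k$, $|S\triangle S_j|\le2r$ and $Cost(S)\le(1+2\epsilon)\OPT$.
\item[(b)] Some set $O$ of labelled centers has $|O|\le k-\lfloor\epsilon^2r\rfloor$, $|O\setminus O_j|\le r$, $|O_j\setminus O|\le r$ and $Disc(O)\le(\rho+4\epsilon)\OPT$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a group $X$ of an optimal partition, with weight $W$, centroid $\ovec$ and majority class $i$. Let $b=1-o_i$. Since $\|\ovec\|_2^2$ is at most $o_i$ and at most $o_i^2+b^2$, we have
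$$Gini(X)\ge Wb,\qquad Gini(X)\ge2Wb(1-b).$$
Call $X$ \emph{nearly pure} if $b\le\epsilon$, and \emph{mixed} otherwise. A mixed group has $W\le Gini(X)/\epsilon$. Rounding the components of a non-negative center down to multiples of $1/N$ lowers each gain by at most $2/N$. For a mixed group, this adds at most $2\epsilon\,Gini(X)$ to the cost, with or without the discount.

Let $P$ be the set of majority classes of the nearly pure groups, and let $j=|P|$. Let $r$ be the number of mixed groups plus $|P\setminus R_j|$. Note that $|R_j\setminus P|=|P\setminus R_j|\le r$.

For (a), serve each mixed group by its rounded centroid and each nearly pure group by $\evec_i$. A nearly pure group then costs $2Wb\le Gini(X)/(1-\epsilon)\le(1+2\epsilon)Gini(X)$, and (a) follows.

For (b), serve each mixed group by $(i,\cvec)$, where $\cvec$ is the center of Lemma \ref{lem:group} rounded down. Serve each nearly pure group by $(i,\evec_i)$. Since
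$$1-\psi(p_i)g(\pvec,\evec_i)=\frac{(1-p_i)(1+6p_i)}{1+2p_i}\le\frac73(1-p_i),$$
its discounted cost is at most $\frac73Wb\le\frac{7}{6(1-\epsilon)}Gini(X)\le\rho\,Gini(X)$. We now have a list of at most $k$ labelled centers, one for each class of $P$ and one for each mixed group, with total discounted cost at most $(\rho+2\epsilon)\OPT$.

Consider the $r$ entries that belong to mixed groups or to classes of $P\setminus R_j$. If an entry is deleted, we give gain $0$ to the vectors it served. For a mixed group the penalty is at most $W$, and these penalties add up to at most $\OPT/\epsilon$. For a class $i$ the penalty is at most $f_i$, because $g^+(\pvec,\evec_i)\le p_i$. An example whose class is not in $P$ lies in a mixed group or in the minority of a nearly pure group. Hence
$$\sum_{i\in P\setminus R_j}f_i\le\sum_{i\in R_j\setminus P}f_i\le\sum_{X\text{ mixed}}W+\sum_{X\text{ nearly pure}}Wb\le\frac{\OPT}{\epsilon}.$$
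Deleting the $\lfloor\epsilon^2r\rfloor$ cheapest of the $r$ entries therefore costs at most $2\epsilon\OPT$. The remaining entries of the list form $O$.
\end{proof}

\paragraph{The algorithm.}
Let $M=8\epsilon^{-5}$ and $r_0=128M^2\epsilon^{-5}$. Given $j$ and $r$, put $B_i=\{\evec_i\}$ if $i\in R_j$ and $B_i=\emptyset$ otherwise. Below, $\cvec$ ranges over ${\cal C}$ and $A$ ranges over the subsets of ${\cal C}$ with at most $M$ elements.

The linear program $LP(j,r)$ has the following non-negative variables. The variable $z_{iA}$ indicates that $A$ is the set of centers with label $i$. The variable $z_i^*$ indicates that more than $M$ centers have label $i$, in which case the $y_{i\cvec}$ indicate these centers. The variables $x_{\vvec iA}$ and $x'_{\vvec i\cvec}$ describe how $\vvec$ is served. The program minimizes $\sum_\vvec w_\vvec(1-L_\vvec)$, where
$$L_\vvec=\sum_i\psi(p_{\vvec,i})\Big(\sum_Ax_{\vvec iA}\,g^+(\pvec_\vvec,A)+\sum_\cvec x'_{\vvec i\cvec}\,g^+(\pvec_\vvec,\cvec)\Big).$$
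The constraints, for all values of the free indices, are
\begin{gather}
z_i^*+\sum_Az_{iA}=1,\qquad y_{i\cvec}\le1,\qquad\sum_{i,A}|A|z_{iA}+\sum_{i,\cvec}y_{i\cvec}\le k-\lfloor\epsilon^2r\rfloor,\label{eq:lp1}\\
x_{\vvec iA}\le z_{iA},\qquad x'_{\vvec i\cvec}\le y_{i\cvec},\qquad\sum_\cvec x'_{\vvec i\cvec}\le z_i^*,\qquad\sum_{i,A}x_{\vvec iA}+\sum_{i,\cvec}x'_{\vvec i\cvec}\le1,\label{eq:lp2}\\
\sum_iz_i^*\le r/M,\qquad\sum_{i,\cvec}y_{i\cvec}\le2r,\qquad\sum_i(1-z_{iB_i})\le2r.\label{eq:lp3}
\end{gather}

The set $O$ of Lemma \ref{lem:structure}(b) gives an integral solution of value $Disc(O)$. To check (\ref{eq:lp3}), observe that a class labelling more than $M$ centers of $O$ labels at least $M$ centers of $O\setminus O_j$. So there are at most $r/M$ such classes, and together they label at most $r+r/M$ centers. Also, every class with $z_{iB_i}=0$ labels an element of $O\triangle O_j$.

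Let $T_i=\{(m/N)\evec_i:1\le m\le N\}$. A feasible solution of $LP(j,r)$ is rounded to a random set $S$ as follows, with all random choices independent.

\begin{enumerate}
\item Let $H=\{i:z_i^*\ge\epsilon\}$. Put in $S$ the center $\mathbf 0$ and the sets $T_i$ for all $i\in H$.
\item For each class $i$, draw $A_i=A$ with probability $z_{iA}$, or $A_i=T_i$ with the remaining probability $z_i^*$. Add $A_i$ to $S$.
\item For each $i\in H$ and each $\cvec$, draw a bit $Y_{i\cvec}$ with mean $y_{i\cvec}$. Add $\cvec$ to $S$ if the bit is $1$.
\end{enumerate}

Independent rounding of this kind is standard for coverage and assignment problems \cite{GW,FGMS}. Grouping by the dominant class is the basis of the algorithm in \cite{CL}, and Li and Svensson \cite{LS} use enumeration to deal with a surplus of centers in $k$-median. The new ingredient is the discount, which leaves an error proportional to $\OPT$ rather than to the total weight.

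\begin{lemma}\label{lem:round}
The random set $S$ satisfies $\E[Cost(S)]\le\sum_\vvec w_\vvec(1-L_\vvec)+5\epsilon\OPT$.
\end{lemma}

\begin{proof}
Fix $\vvec$, and write $\pvec=\pvec_\vvec$, $q=\|\pvec\|_2^2$, $I=1-q$ and $G=g^+(\pvec,S)$. We have $\mathbf 0\in S$, $w_\vvec I=Gini(\vvec)$ and $\sum_\vvec Gini(\vvec)\le\OPT$. So it suffices to show that $\E[G]\ge L_\vvec-5\epsilon I$.

The distance from $p_i$ to the nearest multiple of $1/N$ is at most $1/(2N)$. It is also at most $\min\{p_i,1-p_i\}\le2p_i(1-p_i)\le2I$. As $g(\pvec,\alpha\evec_i)=p_i^2-(p_i-\alpha)^2$, we get
\begin{equation}\label{eq:axis}
g^+(\pvec,T_i)\ge p_i^2-\epsilon I.
\end{equation}

Call each random variable $A_i$ or $Y_{i\cvec}$ a \emph{source} with label $i$. A class outside $H$ labels only one source. Each source makes \emph{offers} to $\vvec$, and each offer has a mass and a value:
\begin{itemize}
\item $A_i$ offers mass $x_{\vvec iA}$ at value $g^+(\pvec,A)$, for every $A$;
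\item if $i\notin H$, then $A_i$ also offers mass $\sum_\cvec x'_{\vvec i\cvec}$ at value $g^+(\pvec,T_i)$;
\item if $i\in H$, then $Y_{i\cvec}$ offers mass $x'_{\vvec i\cvec}$ at value $g^+(\pvec,\cvec)$.
\end{itemize}
All values lie in $[0,q]$, and the total mass is at most $1$. Let $\Omega$ be the sum over all offers of $\psi(p_i)\times\text{mass}\times\text{value}$, where $i$ is the label of the source. It differs from $L_\vvec$ only through offers of the second kind, each of which has mass at most $z_i^*<\epsilon$. By (\ref{eq:axis}), $\psi(p_i)\le3p_i$ and $q-p_i^2\le1-p_i$,
$$L_\vvec-\Omega\le3\epsilon\sum_ip_i(q-p_i^2)+\epsilon I\le4\epsilon I.$$

For $\tau\ge0$, let $x_s(\tau)$ be the mass that source $s$ offers at values above $\tau$. The offers of one source correspond to disjoint outcomes of its draw, and by (\ref{eq:lp2}) each mass is at most the probability of its outcome. So $s$ adds a center of gain above $\tau$ with probability at least $x_s(\tau)$. By independence,
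$$\Pr[G>\tau]\ge\sum_sx_s(\tau)-\Lambda(x(\tau)).$$
Define $h$ and $\kappa$ as in Lemma \ref{lem:loss}, and let $\beta(\tau)=\sum_s\lambda(p_{i(s)})x_s(\tau)$. The function $\beta$ is non-increasing, and $[h^2,q]$ is the last $\kappa$ fraction of $[0,q]$. For $\kappa>0$, Lemma \ref{lem:loss} thus gives
$$\int_{h^2}^q\Lambda(x(\tau))\,d\tau\le\frac1\kappa\int_{h^2}^q\beta(\tau)\,d\tau\le\int_0^q\beta(\tau)\,d\tau.$$
For $\kappa=0$ the first integral vanishes, so the outer inequality still holds. Consequently
$$\E[\max\{G,h^2\}]=h^2+\int_{h^2}^q\Pr[G>\tau]\,d\tau\ge\int_0^q\Big(\sum_sx_s(\tau)-\beta(\tau)\Big)d\tau=\Omega.$$
Finally, Step 1 and (\ref{eq:axis}) ensure that $G\ge h^2-\epsilon I$ in every outcome. Hence $\E[G]\ge\Omega-\epsilon I\ge L_\vvec-5\epsilon I$.
\end{proof}

Putting the pieces together establishes C2.

\begin{theorem}\label{thm:alg}
For every fixed $\eta>0$, {\em PMWGP} with arbitrary $k$ and $d$ has a deterministic polynomial time $(8-3\sqrt5+\eta)$-approximation for goal (\ref{eq:goal1}).
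\end{theorem}

\begin{proof}
We first derandomize the rounding of a feasible solution of $LP(j,r)$ with $r\ge r_0$. Let
$$Z=\sum_i|A_i|+\sum_{i\in H,\,\cvec}Y_{i\cvec},\qquad\Delta=\epsilon^2r/4,\qquad C=\E[Cost(S)].$$
Since $|A_i|\le M$, the variance of $|A_i|$ is at most $\E[(|A_i|-|B_i|)^2]\le M^2(1-z_{iB_i})$. By (\ref{eq:lp3}) and the choice of $r_0$,
$$\mathrm{Var}(Z)\le2M^2r+2r\le4M^2r\le\epsilon\Delta^2/2.$$
Therefore $\Phi=Cost(S)+2C(Z-\E[Z])^2/\Delta^2$ has expectation at most $(1+\epsilon)C$.

The conditional expectations of $\Phi$ can be computed exactly in polynomial time. Indeed, $Z$ is a sum, and each $g^+(\pvec_\vvec,S)$ is a maximum, of polynomially many independent variables with explicit distributions. Fixing the sources one at a time, we reach an outcome with $\Phi\le(1+\epsilon)C$. If $C>0$, this outcome has $Cost(S)\le(1+\epsilon)C$ and $Z\le\E[Z]+\Delta$. If $C=0$, every outcome has cost $0$, and we get the same conclusion by using $\Phi=(Z-\E[Z])^2$ instead.

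By (\ref{eq:lp1}) and (\ref{eq:lp3}) we have $\E[Z]\le k-\lfloor\epsilon^2r\rfloor+Nr/M$ and $|H|\le r/(\epsilon M)$. As $Nr/(\epsilon M)=\epsilon^2r/8$ and $\epsilon^2r\ge4$,
$$|S|\le1+N|H|+Z\le k+2-\epsilon^2r\Big(1-\frac18-\frac18-\frac14\Big)\le k.$$

The algorithm builds two families of candidates for every $j\in\{0,\ldots,d\}$. The first consists of all $S\subseteq{\cal C}$ with $1\le|S|\le k$ and $|S\triangle S_j|\le2r_0$. The second has one set for each $r$ with $r_0\le r\le n$ such that $LP(j,r)$ is feasible, obtained by rounding an optimal solution as above. The output is the partition induced by the candidate of least cost. For fixed $\epsilon$, both the number of candidates and the sizes of the linear programs are polynomial.

Let $j$ and $r$ be given by Lemma \ref{lem:structure}. If $r<r_0$, part (a) provides a candidate in the first family with cost at most $(1+2\epsilon)\OPT$. Otherwise, part (b) shows that $LP(j,r)$ is feasible with value at most $(\rho+4\epsilon)\OPT$. By Lemma \ref{lem:round}, its candidate costs at most $(1+\epsilon)(\rho+9\epsilon)\OPT$. The theorem follows by taking $\epsilon$ small enough.
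\end{proof}

Theorem \ref{thm:alg} also gives a conditional separation of the two goals. Map each integer point $\mathbf x\in[0,L]^d$ to the vector $(\mathbf x,L\mathbf 1-\mathbf x)$. All the images have the same $\ell_1$ norm, so by (\ref{eq:center}) goal (\ref{eq:goal2}) becomes a fixed multiple of the $k$-means cost of the points. Under the dense version of the Johnson Coverage Hypothesis, that cost is NP-hard to approximate within any factor below $1+1/e\approx1.368$ \cite[Theorem 1.4]{CKL}. Under this hypothesis and P$\ne$NP, goal (\ref{eq:goal1}) is therefore strictly easier to approximate than goal (\ref{eq:goal2}).

Theorems \ref{thm:hard} and \ref{thm:alg} do not match, and the exact threshold for goal (\ref{eq:goal1}) remains open. The degree of the polynomial in Theorem \ref{thm:alg} is also very large, so the algorithm is not a practical substitute for the linear time method of \cite{CL}.

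\begin{thebibliography}{99}

\bibitem{AS} A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.

\bibitem{Anand} A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

\bibitem{AKS} P. Austrin, S. Khot and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. \emph{Theory of Computing}, 7, 2011.

\bibitem{ACKS} P. Awasthi, M. Charikar, R. Krishnaswamy and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. In \emph{SoCG}, 2015.

\bibitem{BFOS} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{Chou} P. A. Chou. Optimal partitioning for classification and regression trees. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 13, 1991.

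\bibitem{CL} F. Cicalese and E. Laber. Approximation algorithms for clustering via weighted impurity measures. arXiv:1807.05241, 2018.

\bibitem{CK} V. Cohen-Addad and Karthik C. S. Inapproximability of clustering in $L_p$ metrics. In \emph{FOCS}, 2019.

\bibitem{CKL} V. Cohen-Addad, Karthik C. S. and E. Lee. Johnson Coverage Hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In \emph{SODA}, 2022. arXiv:2111.10912.

\bibitem{FGMS} L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. In \emph{SODA}, 2006.

\bibitem{GW} M. Goemans and D. Williamson. New $3/4$-approximation algorithms for the maximum satisfiability problem. \emph{SIAM J. Discrete Math.}, 7, 1994.

\bibitem{LMP} E. Laber, M. Molinaro and F. de A. Mello Pereira. Binary partitions with approximate minimum impurity. In \emph{ICML}, 2018.

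\bibitem{LM} E. Laber and L. Murtinho. Minimization of Gini impurity via connections with the $k$-means problem. arXiv:1810.00029, 2018.

\bibitem{LS} S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. \emph{SIAM J. Comput.}, 45, 2016.

\bibitem{Man} P. Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792, 2018.

\bibitem{NLN} T. Nguyen, H. Le and T. Nguyen. Bounded guaranteed algorithms for concave impurity minimization via maximum likelihood. arXiv:2211.04430, 2022.

\bibitem{UGC} OpenAI. The Unique Games Theorem. Preprint, \url{https://github.com/openai/math}, September 2026.

\end{thebibliography}

\end{document}
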